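# Multi-task learning with scarce data at the parameter counting threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ linear regression tasks in dimension $d$ that share an $r$-dimensional subspace. Each task has $m$ samples, and $m$ stays fixed as $d$ and $T$ grow. Counting parameters suggests that the subspace is determined once $(m-r)T>rd$. For Gaussian features, we prove that this is the exact threshold for recovery, and that a polynomial-time algorithm attains it and is stable to noise. This holds for every $m\ge r+2$ when the task directions are isotropic. It holds for arbitrarily ill-conditioned task distributions when $m\ge 6r$. The proof rests on two inequalities for the information that a single short task carries about the subspace.

## 1 Introduction

When each task comes with a handful of examples, none can be learned alone, and the only resource left is the number of tasks. In the standard model, the $T$ regression vectors lie in an unknown $r$-dimensional subspace of $\mathbb R^d$, and each is observed through $m$ samples.

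Boursier, Konobeev and Flammarion (2022) singled out the regime where $m$ is bounded. They regard rank-constrained least squares as intractable and analyze its trace norm relaxation. Their error bound does not vanish with the noise, and their experiments suggest that the relaxation does not recover the parameters even from noiseless labels.

The data give $mT$ equations for about $r(d+T)$ unknowns. Each task spends $r$ samples on its own coefficients, which leaves $m-r$ for the subspace. This paper asks: *can an efficient algorithm make full use of every remaining sample?*

**Contributions.** We show that it can.

**Theorem 1 (informal).** *Fix $m$ and $r$, and let the features be Gaussian. Suppose that either the task directions are isotropic and $m\ge r+2$, or their law gives no mass to hyperplanes and $m\ge6r$. If*
$$(m-r)\,T\ge(1+\epsilon)\,rd,$$
*a polynomial-time algorithm estimates the subspace with an error proportional to the noise level. Without noise, it converges to the true subspace. If $(m-r)T\le(1-\epsilon)rd$, every estimator has constant error on noiseless Gaussian tasks.*

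So on these random instances the rank-constrained problem becomes tractable as soon as it becomes statistically solvable. For example, the noise experiment of Boursier et al. uses $r=5$, $m=10$ and $T=8d$. The threshold for these values of $r$ and $m$ is $T=d$.

The main difficulty is that nothing concentrates within a task. Its coefficients remain uncertain, and so does the size of its unexplained part. Estimating that size from the residuals costs two samples per task. Lemma 4, our main technical result, shows that this loss can be avoided. We also show how to restart message passing on the same data after a spectral step, so that directions can be found one at a time while setting aside only a small fraction of the tasks.

## 2 Model

**Notations.** We write $k=m-r$ and $\bar y=y/\|y\|$. For a matrix $A$, we denote by $A^{(j)}$ its $j$-th column, $\|A\|$ its operator norm, $\lambda_r(A)$ its $r$-th singular value and $A^+$ its pseudo-inverse. The projection on its column span is $P_A$, and $P_A^\perp=I-P_A$. For orthonormal $B,\hat B\in\mathbb R^{d\times r}$, we set $\sin\theta(B,\hat B)=\|P_B^\perp\hat B\|$. The canonical basis is $(\mathbf e_j)$. Constants $c,C>0$ do not depend on $d$.

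**Model.** Task $t\in[T]$ consists of $X_t\in\mathbb R^{m\times d}$ and
$$y_t=X_tM^{*(t)}+\varepsilon_t,\qquad M^{*(t)}=\|M^{*(t)}\|\,Ba_t\neq0,$$
where $B^\top B=I_r$ and $\|a_t\|=1$. The matrix $X\in\mathbb R^{mT\times d}$ stacks the $X_t$. The integers $m,r$ are fixed, $d\to\infty$ and $T/d\to\alpha\in(0,\infty)$.

**Assumption 1 (Gaussian design).** The entries of $X$ are independent standard Gaussians, independent of $M^*$ and of the noise.

We condition on $M^*$ and on the noise, and measure the noise by its relative level
$$\varsigma^2=\frac1T\sum_{t}\min\Big(1,\frac{\|\varepsilon_t\|^2}{\|M^{*(t)}\|^2}\Big).$$
Without noise, nonzero spherically symmetric features reduce to Assumption 1 by randomly rescaling each sample.

**Assumption 2 (Task directions).** The empirical law of $(a_t)$ converges weakly to a law $\pi$.

We call $\pi$ *balanced* if $\mathbb E_\pi[aa^\top]=I_r/r$, and *generic* if it gives no mass to any proper linear subspace. The norms of the tasks are unrestricted.

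## 3 Related work

Table 1 compares guarantees for noiseless labels.

| Estimator | Samples per task | Guarantee without noise |
|---|---|---|
| Trace norm (Boursier et al., 2022) | any | bound does not vanish |
| Spectral (Duchi et al., 2022; Niu et al., 2024) | $2$ | error $\tilde O(\sqrt{d/T})$ |
| Alternating methods (Thekumparampil et al., 2021; Nayer and Vaswani, 2023) | $\Omega(\log T)$ | recovery if $mT\ge\tilde\Omega(\mathrm{poly}(r)\,d)$ |
| **Theorem 2** | $r+2$ (balanced), $6r$ (generic) | **recovery if $(m-r)T\ge(1+\epsilon)rd$** |

*Table 1: Guarantees for multi-task regression.*

Following Tripuraneni et al. (2021), Niu et al. (2024) and Cai et al. (2026) determined minimax rates for the subspace up to constant or logarithmic factors. Such rates do not locate a threshold. The first-order method of Ding et al. (2026) assumes that each $X_t$ is nearly an isometry, which requires $m\ge d$. For $r=1$, the noiseless problem is a linear system. For $r\ge2$ and bounded $m$, we know of no earlier efficient method that reaches the counting bound.

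The closest results in spirit are non-rigorous. Kabashima et al. (2016) predict that message passing reaches the counting bound in matrix completion with large rank, and Schülke et al. (2016) study dense matrix sensing. No general principle guarantees such a coincidence. In real phase retrieval, message passing needs about $1.13d$ samples although $d$ suffice (Barbier et al., 2019).

Several of our tools are known. Our iteration is a form of generalized approximate message passing (Rangan, 2011; Celentano et al., 2020). We analyze it by Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Troiani et al. (2025) derive state evolution for models with several samples per block and describe how directions are learned in sequence. Mondelli and Venkataramanan (2021) handle spectral initialization for single-index models by a different argument. Our spectral step uses the transition of Baik et al. (2005), through the resolvent computation of Benaych-Georges and Nadakuditi (2011).

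## 4 The recovery threshold

**Theorem 2.** *Under Assumptions 1 and 2, suppose that one of the following holds:*

- *(a) $\pi$ is balanced, $m\ge r+2$ and $(m-r)\alpha>r$;*
- *(b) $\pi$ is generic, $m\ge6r$ and $(m-r)\alpha>r$;*
- *(c) $\pi$ is generic, $m\ge2r+2$ and $(m-r-2)\alpha>r$.*

*There is a randomized algorithm, depending only on $(m,r,\alpha)$, with the following property. Given any $K=K(d)$, it uses $\tilde O(d^3+Kd^2)$ arithmetic operations and returns $\hat B$ such that, with probability tending to one,*
$$\sin\theta(B,\hat B)\le C\varsigma+Ce^{-cK}.$$
*The constants depend only on $(m,r,\alpha,\pi)$.*

The threshold in (a) and (b) cannot be lowered.

**Theorem 3.** *Let $m>r$, $(m-r)\alpha<r$ and $\varepsilon=0$. Let $M^{*(t)}=\mathsf Bb_t/\sqrt d$, where $\mathsf B\in\mathbb R^{d\times r}$ is standard Gaussian and the $b_t\sim\mathcal N(0,\Sigma_0)$ are independent, with $\Sigma_0\succ0$ fixed. For large $d$, every estimator satisfies $\mathbb E\sin^2\theta(B,\hat B)\ge c$.*

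In Theorem 3, $\pi$ is generic, and it is also balanced when $\Sigma_0=I_r$. This theorem and the lemmas below are proved in the appendix.

### 4.1 Information carried by one task

Let $0\preceq Q\preceq I_r$ describe the part of the representation that is already known. Take $a\sim\pi$ and standard Gaussian matrices $W,\Xi\in\mathbb R^{m\times r}$, all independent. Define
$$Z=WQ^{1/2}+\Xi(I-Q)^{1/2},\qquad \mathcal O=(W,\overline{Za}),\qquad F_j(Q)=\mathbb E\big\|\mathbb E[\Xi^{(j)}\mid\mathcal O]\big\|^2 .$$
Here $Z$ stands for $X_tB$, with known part $W$ and unknown part $\Xi$. The quantity $F_j$ measures what the labels reveal about the $j$-th column of $\Xi$.

When $\nu=\|(I-Q)^{1/2}a\|$ is almost surely positive, set
$$\psi=(I-Q)^{1/2}a/\nu,\qquad x=Q^{1/2}a/\nu,\qquad \xi=\Xi\psi,\qquad p_j(Q)=\mathbb E\psi_j^2 .$$
Then $Za$ is a positive multiple of $Wx+\xi$, and $\xi$ is standard Gaussian and independent of $(W,a)$. Moreover $\mathbb E[\Xi\mid W,a,\xi]=\xi\psi^\top$ and $\sum_jp_j=1$.

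**Lemma 4.** *Let $k\ge2$ and $0\prec Q\prec I$. For every $\pi$:*

1. *if $Q=qI$, then $\sum_jF_j(Q)\ge kq$;*
2. *in general, $\sum_jF_j(Q)\ge k-\frac k{k-1}\operatorname{tr}(Q^{-1}-I)$.*

Both bounds tend to $k$ as $Q\to I$, which is why no sample is lost. They imply that some direction can always be improved.

**Lemma 5.** *Let $Q=\operatorname{diag}(q_j)\ne I$. In case (a), if $Q\succ0$, some $j$ has $F_j>q_j/\alpha$. In cases (b) and (c), either some $j$ has $F_j>q_j/\alpha$, or some $j$ has $q_j=0$ and $kp_j>\alpha^{-1/2}$.*

### 4.2 Message passing with restarts

In this subsection $\varsigma\to0$. We write $A\simeq A'$ if, for every $\delta>0$, the probability of $\|A-A'\|_F>\delta$ is exponentially small in $d$. A random matrix is *bounded* if its norm is at most $C$ outside an event of exponentially small probability.

A *seed of rank $s$* is a matrix $BA+G_0/\sqrt d$. Here $A\in\mathbb R^{r\times s}$ is fixed and has rank $s$, and $G_0$ is standard Gaussian and independent of the data. The seed of rank $0$ is empty.

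A *program* starts from the columns $v_1,\dots,v_s$ of a seed, with $w_i=Xv_i$. It makes finitely many steps
$$u^t=g\big((w_1^t,\dots,w_l^t)D,\ \bar y_t\big),\qquad v_{l+1}=\frac1TX^\top u-\sum_{i\le l}\beta_iv_i,\qquad w_{l+1}=Xv_{l+1}-\frac dTu. \tag{1}$$
The superscript $t$ selects the $m$ coordinates of task $t$. Each step has its own $D\in\mathbb R^{l\times r}$, $\beta\in\mathbb R^l$ and $g\in\mathcal G$. The family $\mathcal G$ consists of the $\mathbb R^m$-valued functions whose coordinates are rational combinations of monomials times cutoffs $(1-\|\cdot\|^2/n^2)_+^2$, $n\in\mathbb N$. It is countable, and dense in $L^2$ of any probability measure.

We require the successive vectors $u/\sqrt T$ to have an invertible limiting Gram matrix. An arbitrarily small $C^1$ perturbation of $g$ within $\mathcal G$ ensures this.

**Lemma 6 (State evolution).** *The coefficients $D,\beta$ can be chosen so that the following hold at every step.*

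1. *The Gram matrix of $(B,v_1,\dots,v_l)$ is $\simeq$ a fixed invertible matrix.*
2. *Let $(Z,\mathsf w)\in\mathbb R^{m\times(r+l)}$ have independent centered Gaussian rows with this covariance, and let $a\sim\pi$ be independent of it. The Wasserstein-2 distance between the empirical law of $(a_t,X_tB,w^t_1,\dots,w_l^t,\bar y_t)$ and the law of $(a,Z,\mathsf w,\overline{Za})$ is $\simeq0$.*
3. *We have $\omega:=\mathsf wD=\mathbb E[Z\mid\mathsf w]$, $B^\top v_{l+1}\simeq\mu$ and $\|v_{l+1}\|^2\simeq\|\mu\|^2+\tau$, where, with $y=Za$,*
$$\mu=\mathbb E\big[a\,\operatorname{div}_yg(\omega,\bar y)\big],\qquad \tau=\mathbb E\|g(\omega,\bar y)\|^2/\alpha .$$

*The same holds if the coefficients are changed by $o(1)$.*

From now on programs use these coefficients. The *overlap* of a program is the limit $Q$ of $B^\top P_{(v_1,\dots,v_l)}B$. The pair $(\omega,Z)$ then has the law of $(WQ^{1/2},Z)$ from Section 4.1.

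**Lemma 7.** *Fix a seed. Let $Q^*$ maximize the trace over the closure of the set of overlaps of its programs, and choose the basis $B$ so that $Q^*=\operatorname{diag}(q_j)$. Then $F_j(Q^*)\le q_j/\alpha$ for all $j$.*

**Lemma 8 (Spectral step).** *Consider a program whose overlap $Q$ has rank $s$, with $Q\mathbf e_j=0$ and $(m-s-1)p_j(Q)>\alpha^{-1/2}$. One singular value decomposition gives an $r$-dimensional space containing a bounded vector $v$ with $B^\top v\simeq\mu$, where $\mu$ is fixed and $\mu_j\ne0$.*

*If $\pi$ is balanced and $(m-1)/r>\alpha^{-1/2}$, the space obtained from the empty program contains the columns of a bounded matrix $V$ with $B^\top V\simeq I_r$.*

These vectors depend on the data, so they do not form a seed. A small batch of new tasks removes the dependence.

**Lemma 9 (Restart).** *Let $V\in\mathbb R^{d\times s}$ be bounded and depend arbitrarily on the data, with $B^\top V\simeq A_0$ fixed of rank $s$. For any $\gamma>0$, from $V$ and $\lfloor\gamma d\rfloor$ new tasks one can compute a matrix that acts as a seed of rank $s$. That is, every event about the original data and the seed that has exponentially small probability for the true seed also has exponentially small probability for this matrix.*

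### 4.3 Local refinement

Given an orthonormal $\hat B$ and $\kappa\in(0,1/2]$, let $\hat a_t=(X_t\hat B)^+y_t$ and $e_t=y_t-X_t\hat B\hat a_t$. Set $h_t=e_t\hat a_t^\top/\|\hat a_t\|^2$ if $\lambda_r(X_t\hat B)\ge\kappa$ and $\|e_t\|\le\kappa^3\|\hat a_t\|$. Otherwise set $h_t=0$. A refinement step replaces $\hat B$ by an orthonormal basis of the column span of
$$\hat B+\|X\|^{-2}\sum_tX_t^\top h_t. \tag{2}$$

**Lemma 10.** *Let $\pi$ be balanced or generic, and $k\alpha>r$. For every small enough $\kappa$ there is $\delta_0>0$ such that the following holds with probability tending to one. If $\varsigma\le\delta_0$, then from every starting point with $\sin\theta\le\delta_0$, the error after $K$ steps is at most $C\varsigma+Ce^{-cK}$.*

### 4.4 Proof of Theorem 2

Set aside $r+1$ random batches of $\lfloor\gamma d\rfloor$ tasks. Take $\gamma$ so small that the remaining main batch satisfies the same strict inequalities on $\alpha$ as the full set. Below, $T$ and $\alpha$ refer to the main batch. With probability tending to one, the law of the directions in each batch is within $o(1)$ of $\pi$. We condition on such a split.

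*Reaching a small error.* Suppose first that $\varsigma\to0$.

In case (a), we have $\alpha>r/k\ge r^2/(m-1)^2$. Lemmas 8 and 9 therefore give a seed of rank $r$. For this seed $Q^*\succ0$, and Lemmas 5 and 7 force $Q^*=I$.

In cases (b) and (c), start from the empty seed. We claim that if a seed of rank $s$ has $Q^*\neq I$, then a seed of rank $s+1$ can be built. If some program has an overlap of rank larger than $s$, apply Lemma 9 to $s+1$ of its vectors.

Otherwise all overlaps, and $Q^*$, have the same range as $A$. Lemmas 5 and 7 give an index $j$ with $q_j=0$ and $kp_j(Q^*)>\alpha^{-1/2}$. In particular $s<r$, so $m-s-1\ge k$. Since $\pi$ is generic, $p_j$ is continuous at $Q^*$. Lemma 8 thus applies to a program with overlap close to $Q^*$. Append the resulting vector to the seed and apply Lemma 9. This proves the claim, so $Q^*=I$ after at most $r$ restarts.

Once $Q^*=I$, take a program with overlap close to $I$ and orthonormalize $(v_1,\dots,v_l)D\simeq P_{(v_1,\dots,v_l)}B$. This gives $\sin\theta\le\delta_0$ outside an event of exponentially small probability.

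*Removing the knowledge of $\pi$.* The construction uses finitely many operations, functions from $\mathcal G$ and bounded real coefficients. The coefficients include the coordinates of the vectors of Lemma 8 in the computed space. Each is needed only up to $o(1)$.

The algorithm tries all sequences of at most $L$ operations, with functions among the first $L$ elements of $\mathcal G$ and coefficients in $L^{-1}\mathbb Z\cap[-L,L]$. It refines each result for $K$ steps, with each $\kappa\in\{1/2,\dots,1/L\}$. We let $L\to\infty$ so slowly that there are at most $\log d$ candidates and the operation count of the theorem holds.

*Constant noise.* There is $\varsigma_0>0$ such that, whenever $\varsigma\le\varsigma_0$, some starting point has error at most $\delta_0$ with probability tending to one. Otherwise, a diagonal choice would give instances with $\varsigma\to0$ and failure probability at least $1/d$, contradicting the exponential bound.

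By Lemma 10, some candidate then has error at most $C\varsigma+Ce^{-cK}$. For $\varsigma>\min(\varsigma_0,\delta_0)$, this bound is trivial once $C$ is large.

*Selection.* Return the candidate that minimizes the average of $\|P^\perp_{X_t\hat B}\,\bar y_t\|$ over the last batch.

Without noise, the term of task $t$ equals $\nu_t=\|P^\perp_{\hat B}Ba_t\|$ times the ratio of a $\chi_k$ variable to a $\chi_m$ variable. Its mean is at least $c\nu_t$. Its second moment is at most $C\nu_t^2$, by Hölder's inequality and $m\ge3$. Each $\nu_t$ is at most $\sin\theta$, and their average is at least $c\sin\theta$ because $\mathbb E_\pi[aa^\top]\succ0$. By Chebyshev's inequality and a union bound, every candidate has a noiseless score between $c\sin\theta$ and $C\sin\theta$.

Noise changes each score by at most the average of $\|\bar y_t-\overline{X_tBa_t}\|$. By the Cauchy–Schwarz inequality and $\mathbb E\chi_m^{-2}<\infty$, this average is at most $C\varsigma$ with probability tending to one. The selected candidate therefore satisfies the claimed bound. ∎

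## 5 Task parameters and transfer to a new task

Without noise, Theorem 2 recovers the whole parameter matrix. With probability tending to one, $\lambda_r(X_tB)\ge1/d$ and $\|X_t\|\le2\sqrt d$ for all $t$. Hence $K=O(\log(d/\delta))$ steps suffice for $\hat B(X_t\hat B)^+y_t$ to have relative error at most $\delta$ on every task.

Now consider a new task $\beta^*$ in the span of $B$, with $n\ge r+2$ samples and independent centered noise of variance $\sigma^2$. In the regression on $\hat B$, the component $P_{\hat B}^\perp\beta^*$ acts as additional independent noise. The inverse Wishart mean then gives, for the least squares estimate $\hat\beta$,
$$\mathbb E\big[\|\hat\beta-\beta^*\|^2\,\big|\,\hat B\big]\le\frac{r\sigma^2}{n-r-1}+\frac{n-1}{n-r-1}\,\|\beta^*\|^2\sin^2\theta(B,\hat B).$$
The first term is the risk of the oracle that knows $B$.

By contrast, the trace norm fails at every ratio $T/d$.

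**Proposition 11.** *Draw $M^*$ as in Theorem 3, with any fixed $m$ and $\alpha$. With probability tending to one, $M^*$ does not minimize the trace norm among the matrices that fit the noiseless data.*

*Proof.* Let $M^*=U\Sigma V^\top$ be a reduced singular value decomposition. Optimality would give a subgradient $Y$ with columns $X_t^\top z_t$, such that $\|Y\|\le1$ and $U^\top Y=V^\top$. With high probability, all singular values of all $X_t$ exceed $\sqrt d/2$. So the $t$-th row of $V$ would have norm at most $2\|X_tU\|/\sqrt d$. But half of these rows have norm at least $c/\sqrt d$, and the minimum of $\|X_tU\|$ over those tasks tends to $0$. ∎

## 6 Conclusion

With a bounded number of Gaussian samples per task, and under the conditions of Theorem 2(a) or (b), the shared subspace can be learned efficiently exactly when the parameter count allows it.

The result has limits. It is asymptotic, and the exhaustive search over coefficients is not meant for practice. We do not settle $m=r+1$ for $r\ge2$, where the positivity argument behind Lemma 4 fails. For unbalanced tasks, we lose two samples per task when $2r+2\le m<6r$, and we prove no upper bound when $m<2r+2$.

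## References

- Baik, Ben Arous, Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Barbier, Krzakala, Macris, Miolane, Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Benaych-Georges, Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Boursier, Konobeev, Flammarion (2022). Trace norm regularization for multi-task learning with scarce data. *COLT*.
- Cai, Chakraborty, Kpotufe (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
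- Carbery, Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. *COLT*.
- Ding, Du, Fang (2026). Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.
- Duchi, Feldman, Hu, Talwar (2022). Subspace recovery from heterogeneous data with non-isotropic noise. *NeurIPS*.
- Kabashima, Krzakala, Mézard, Sakata, Zdeborová (2016). Phase transitions and sample complexity in Bayes-optimal matrix factorization. arXiv:1402.1298.
- Mondelli, Venkataramanan (2021). Approximate message passing with spectral initialization for generalized linear models. *AISTATS*.
- Nayer, Vaswani (2023). Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. *IEEE Trans. Inf. Theory*.
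- Niu, Su, Xu, Yang (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
- Rangan (2011). Generalized approximate message passing for estimation with random linear mixing. *ISIT*.
- Schülke, Schniter, Zdeborová (2016). Phase diagram of matrix compressed sensing. arXiv:1606.08496.
- Thekumparampil, Jain, Netrapalli, Oh (2021). Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306.
- Tripuraneni, Jin, Jordan (2021). Provable meta-learning of linear representations. *ICML*.
- Troiani, Cui, Dandi, Krzakala, Zdeborová (2025). Fundamental limits of learning in sequence multi-index models and deep attention networks. *ICML*.

## Appendix A: Analysis of one task

### A.1 Proof of Lemma 4

Let $\Lambda=Q^{-1}-I$. Then $x$ is bounded, $\psi=\Lambda^{1/2}x$ and $x^\top\Lambda x=1$. Put $y=Wx+\xi$ and $\rho=\|y\|$, so that $\mathcal O=(W,\bar y)$. Also put
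$$z=P_Wy,\qquad e=P_W^\perp y=P_W^\perp\xi,\qquad\zeta=\|z\|^2,\qquad\vartheta=\|e\|^2/\zeta .$$

With $x'$ an independent copy of $x$, define
$$f(W,y)=\log\int_0^\infty t^{m-1}\,\mathbb E_{x'}\,e^{-\|ty-Wx'\|^2/2}\,dt .$$
Bayes' formula in polar coordinates gives
$$\nabla_Wf=\mathbb E[\xi x^\top\mid\mathcal O],\qquad\nabla_yf=-\rho^{-1}\,\mathbb E[\rho\xi\mid\mathcal O].$$
In particular $\sum_jF_j=\mathbb E\langle\nabla_Wf,\xi x^\top\Lambda\rangle$. Since $f(W,ty)=f(W,y)-m\log t$, we also have
$$\mathbb E[\langle\xi,y\rangle\mid\mathcal O]=m. \tag{3}$$
The variables $f$, $\nabla_Wf$ and $\rho\nabla_yf$ have all moments, and $1/\rho\in L^{5/2}$ because $m\ge3$. This justifies the Gaussian integrations by parts below.

Define the bilinear form
$$\mathcal B(A,A')=\mathbb E\big\langle\mathbb E[A/\rho\mid\mathcal O],\ \mathbb E[\rho A'\mid\mathcal O]\big\rangle .$$
We will use three facts about it:

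- $\mathbb E\langle A,\nabla_yf\rangle=-\mathcal B(A,\xi)$.
- If $A/\rho$ is $\mathcal O$-measurable, then $\mathcal B(A,A')=\mathbb E\langle A,A'\rangle$.
- Since $\rho/\sqrt\zeta$ is $\mathcal O$-measurable, $\rho$ may be replaced by $\sqrt\zeta$ in the definition.

**Positivity.** *Let $A$ be a function of $(W,x,z)$ with all moments, and let $\chi=\chi(\vartheta)\ge0$ be bounded and nondecreasing. Then*
$$\mathcal B(\chi A,A)\ge0, \tag{4}$$
*and the same holds conditionally on $W$.*

To prove this, condition on $(W,\bar z)$. The direction of $e$ is then independent of everything else, so the only informative observation left is $\vartheta$. Given $(x,z)$, it has density $C_k\,\vartheta^{k/2-1}\zeta^{k/2}e^{-\zeta\vartheta/2}$. With expectations over $(x,\zeta)$, set
$$p(\vartheta)=\mathbb E\big[\zeta^{k/2}e^{-\zeta\vartheta/2}\big],\qquad\Psi(\vartheta)=\mathbb E\big[A\,\zeta^{(k-1)/2}e^{-\zeta\vartheta/2}\big].$$
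Then $\mathbb E[A/\sqrt\zeta\mid\mathcal O]=\Psi/p$ and $\mathbb E[A\sqrt\zeta\mid\mathcal O]=-2\Psi'/p$. The conditional value of the form is therefore
$$C_k\int_0^\infty\phi(\vartheta)\,\big(-\|\Psi\|^2\big)'(\vartheta)\,d\vartheta,\qquad\phi=\chi\,\vartheta^{k/2-1}/p .$$
The integral converges absolutely, since $A/\rho$ and $\rho A$ are in $L^2$.

Because $k\ge2$ and $p$ decreases, $\phi$ is nonnegative and nondecreasing. It is thus a mixture of indicators of half-lines $(\vartheta_0,\infty)$. As $\Psi$ vanishes at infinity, each half-line contributes $\|\Psi(\vartheta_0)\|^2\ge0$. This proves (4).

**Proof of part 1.** Given $x$, the infinitesimal rotation $\dot W=\xi x^\top\Lambda$, $\dot\xi=-W\Lambda x$ preserves the law of $(W,\xi)$. It moves $y$ by $\dot y=\xi-W\Lambda x$. The derivative of $\mathbb Ef$ along it vanishes, so
$$\sum_jF_j=\mathcal B(\xi-W\Lambda x,\ \xi).$$
When $Q=qI$, we have $q(\xi-W\Lambda x)=\xi-(1-q)y$. Also $\mathcal B(y,\xi)=m$.

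Let $\eta=\langle\xi,\bar z\rangle$, and split $\xi$ into $e$, $\eta\bar z$ and $P_W\xi-\eta\bar z$. These parts lie in orthogonal $\mathcal O$-measurable subspaces. The first contributes $k$ to $\mathcal B(\xi,\xi)$, and the last contributes a nonnegative amount by (4). Hence
$$q\sum_jF_j\ge k+\mathcal B(\eta,\eta)-(1-q)m. \tag{5}$$

We now apply (4) with
$$A=\eta-(1-q)\sqrt\zeta,\qquad\chi=\frac{\vartheta}{1-q+\vartheta}=\frac{\|e\|^2}N,\qquad N=\|e\|^2+(1-q)\zeta .$$
By (3), $\mathbb E[\eta\sqrt\zeta\mid\mathcal O]=m-\vartheta\,\mathbb E[\zeta\mid\mathcal O]$. It follows that
$$\chi\,\mathbb E[A\sqrt\zeta\mid\mathcal O]=\mathbb E[\eta\sqrt\zeta\mid\mathcal O]-m(1-\chi).$$
Moreover $\mathbb E[\eta\sqrt\zeta]=r$, and
$$(1-\chi)\frac A{\sqrt\zeta}=(1-q)\Big(\frac{\langle\xi,y\rangle}N-1\Big).$$
Given $W$, $N$ is a positive definite quadratic form in $y$. So $\mathbb E[\langle\xi,y\rangle/N]=\mathbb E\operatorname{div}_y(y/N)=(m-2)\,\mathbb E[1/N]$. Expanding (4) now gives
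$$\mathcal B(\eta,\eta)\ge(1-q)\big(m(m-2)\,\mathbb E[1/N]-k\big). \tag{6}$$

It remains to bound $\mathbb E[1/N]$. As in the classical theory of the multiple correlation coefficient, $\zeta$ is a noncentral $\chi_r^2$ variable whose noncentrality has law $\frac q{1-q}\chi_m^2$. It is independent of $\|e\|^2\sim\chi^2_k$. Therefore
$$\mathbb Ee^{-tN/2}=(1+t)^{-m/2}\Big(1-\frac{qt}{1+t}\Big)^{k/2}\ge(1+t)^{-m/2}\Big(1-\frac{kq}2\,\frac t{1+t}\Big),$$
by Bernoulli's inequality and $k\ge2$. Integrating over $t>0$ gives $m(m-2)\,\mathbb E[1/N]\ge m-kq$. Combining this with (5) and (6),
$$q\sum_jF_j\ge k+(1-q)(r-kq)-(1-q)m=kq^2 .$$

**Proof of part 2.** Keeping only the components orthogonal to the columns of $W$ gives $\sum_jF_j\ge\mathbb E\langle\nabla_Wf,ex^\top\Lambda\rangle$. We bound this expectation conditionally on $W$.

Let $S=(W^+)^\top\Lambda W^+$ and $v=SWx=S(y-\xi)$. The antisymmetric matrix $R=ev^\top-ve^\top$ satisfies
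$$RW=ex^\top\Lambda,\qquad Ry=(1+\langle v,\xi\rangle)\,e-\|e\|^2v .$$
The function $f$ is invariant under simultaneous rotations of $W$ and $y$, so $\langle\nabla_Wf,RW\rangle=-\langle\nabla_yf,Ry\rangle$. Integrating by parts in $e$ and then in $P_W\xi$,
$$\mathbb E\big[\langle v,\xi\rangle\langle e,\nabla_yf\rangle\big]=\mathbb E\big[\langle v,\xi\rangle(\|e\|^2-k)f\big]=\mathbb E\big[(\|e\|^2-k)\langle v,\nabla_yf\rangle\big].$$
Consequently,
$$\mathbb E\langle\nabla_Wf,ex^\top\Lambda\rangle=\mathcal B(e-kv,\xi)=k-k\operatorname{tr}S+k\,\mathcal B(S^{1/2}\xi,S^{1/2}\xi)\ge k-k\operatorname{tr}S,$$
where the last step uses (4). We conclude with $\mathbb E(W^\top W)^{-1}=I/(k-1)$. ∎

### A.2 Proof of Lemma 5

By the Cauchy–Schwarz inequality, any function $g$ of $\mathcal O$ and of independent randomness satisfies
$$F_j\ge\big(\mathbb E\langle\Xi^{(j)},g\rangle\big)^2/\,\mathbb E\|g\|^2. \tag{7}$$

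**Case (a).** Let $q=q_1=\min_jq_j\in(0,1)$. Mixing each column of $W$ with independent Gaussian noise gives a standard Gaussian $W'$ such that $Z=\sqrt q\,W'+\sqrt{1-q}\,\Xi'$. Here $\Xi'$ is standard Gaussian and independent of $W'$, and $\Xi'^{(1)}=\Xi^{(1)}$.

Let $g^\circ$ be the conditional mean of $\Xi'$ given $(W',\overline{Za})$, computed as if $a$ were uniform on the sphere. By rotation equivariance, $\mathbb E[\Xi'^\top g^\circ\mid a]$ and $\mathbb E[g^{\circ\top}g^\circ\mid a]$ are fixed linear combinations of $aa^\top$ and $I$. Their averages under a balanced $\pi$ thus equal their averages under the uniform law.

Under the uniform law, both averages equal $(F^\circ/r)I$, where $F^\circ\ge kq$ by Lemma 4. Applying (7) to the first column of $g^\circ$ gives $F_1\ge kq/r>q_1/\alpha$.

**Cases (b) and (c).** Here $k\ge3$. Suppose that the conclusion fails. If $0<q_j<1$, apply (7) to $g=(W^+y)_j\,e/\|e\|^2$, where $y=Wx+\xi$ and $e=P_W^\perp y$. This function depends on $y$ only through $\bar y$, and
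$$\mathbb E\langle\Xi^{(j)},g\rangle=\sqrt{\frac{q_j}{1-q_j}}\;p_j,\qquad\mathbb E\|g\|^2=\frac1{k-2}\Big(\frac{q_jp_j}{1-q_j}+\frac1{k-1}\Big).$$
So $F_j\le q_j/\alpha$ implies
$$\alpha(k-2)\,p_j^2\le q_jp_j+\frac{1-q_j}{k-1}. \tag{8}$$
This also holds if $q_j=1$, since then $p_j=0$. It holds if $q_j=0$, since then $kp_j\le\alpha^{-1/2}$.

The largest $p_j$ is at least $1/r\ge1/(k-1)$. For this index the right side of (8) is at most $p_j$, so
$$\frac1r\le\max_jp_j\le\frac1{\alpha(k-2)} .$$
This is a contradiction in case (c).

In case (b), we have $\alpha>r/k$ and $k\ge5r$. Since $\sum_jp_j=1$, the last display gives $p_j\ge\frac{k-2r}{r(k-2)}$ for all $j$. Hence $q_j<1$, $\alpha(k-2)p_j\ge3/5$ and $(k-1)p_j\ge3$. Dividing (8) by $p_j$ gives $3/5\le q_j+(1-q_j)/3$, so $q_j\ge2/5$. Part 2 of Lemma 4 now yields
$$\sum_jF_j\ge k-\frac{5k}{2(k-1)}\sum_j(1-q_j)\ge\frac kr\sum_jq_j>\frac1\alpha\sum_jq_j ,$$
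which is again a contradiction. ∎

## Appendix B: Analysis of the algorithm

### B.1 Proof of Lemma 6

Choose $D$ as in part 3, and $\beta_i=\mathbb E\operatorname{div}_{\mathsf w^{(i)}}g(\mathsf wD,\bar y)$. Let $V$ and $U$ be the Gram–Schmidt orthonormalizations of $(B,v_1,v_2,\dots)$ and of the successive vectors $u$.

Reveal $XB$ first, which determines the labels. Then reveal the columns of $XV$ and $X^\top U$ in the order in which the program needs them. At each time, given the past, $P_U^\perp XP_V^\perp$ is a standard Gaussian matrix projected on both sides. We can therefore write the new answers as
$$P_U^\perp XV^{(j)}=P_U^\perp G^{(j)},\qquad P_V^\perp X^\top U^{(i)}=P_V^\perp H^{(i)} .$$
The projections involve only earlier queries, and each $G^{(j)}$ or $H^{(i)}$ is a standard Gaussian vector independent of the past.

The entry $U^{(i)\top}XV^{(j)}$ equals $\langle H^{(i)},V^{(j)}\rangle$ if $U^{(i)}$ came first, and $\langle U^{(i)},G^{(j)}\rangle$ otherwise. In each case, the other of these two inner products is a standard Gaussian scalar. Thus, at all times,
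$$\frac{XV}{\sqrt d}\simeq\frac{G+UH^\top V}{\sqrt d},\qquad\frac{X^\top U}{\sqrt d}\simeq\frac{H+VG^\top U}{\sqrt d}. \tag{9}$$

We prove part 1 by induction, together with
$$(w_i-GV^\top v_i)/\sqrt d\simeq0. \tag{10}$$
Both hold for the seed. Assume that they hold for $i\le l$.

By part 1, the vectors $V^\top v_i$ converge to constants. The blocks of $G$ are independent Gaussians, and the noise changes the $\bar y_t$ by $\simeq0$ in mean square. Part 2 then follows from Hoeffding's inequality and chi-square concentration.

The law of large numbers and Gaussian integration by parts give
$$G^\top u/T\simeq V^\top\Big(B\mu+\sum_i\beta_iv_i\Big).$$
Integration by parts is valid because the derivatives of $g(\mathsf wD,\bar y)$ are $O(1+1/\|y\|)$. By (9),
$$v_{l+1}\simeq B\mu+HU^\top u/T .$$
Now $H^\top H/d\simeq I$, and $H/\sqrt d$ is asymptotically orthogonal to $B$ and to the seed. So the vectors $HU^\top u/T$ have a limiting Gram matrix equal to $1/\alpha$ times that of the vectors $u/\sqrt T$, which is invertible. This proves parts 1 and 3.

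Finally, $UH^\top v_{l+1}/\sqrt d\simeq(d/T)\,u/\sqrt d$. Together with (9), this proves (10) for $w_{l+1}$. Only the limits of the coefficients were used. ∎

### B.2 Proof of Lemma 7

Take programs with overlaps $Q_n\to Q^*$, and fix $g\in\mathcal G$. Extend the $n$-th program by one step, using admissible functions $g_n\to g$ in $C^1$. The new overlap satisfies $Q_n'\succeq Q_n$ and $\operatorname{tr}Q'_n\le\operatorname{tr}Q^*$, so $Q_n'\to Q^*$.

Projecting on the new vector alone shows that $\mu_n\mu_n^\top\preceq(\|\mu_n\|^2+\tau_n)Q_n'$. The quantities $\mu$ and $\tau$ are continuous in the overlap, since $1/\|Za\|$ has a fixed integrable law. In the limit,
$$\mu\mu^\top\preceq(\|\mu\|^2+\tau)\,Q^* .$$
Hence $\mu_j=0$ when $q_j=0$, and $\sum_{q_j>0}\mu_j^2/q_j\le\|\mu\|^2+\tau$. It follows that $(1-q_j)\mu_j^2\le q_j\tau$ for all $j$.

Integration by parts gives $\mathbb E\langle\Xi^{(j)},g\rangle=\sqrt{1-q_j}\,\mu_j$. Therefore
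$$\big(\mathbb E\langle\Xi^{(j)},g\rangle\big)^2\le q_j\,\mathbb E\|g\|^2/\alpha .$$
By density, we may take $g=\mathbb E[\Xi^{(j)}\mid\omega,\overline{Za}]$. This equals $\mathbb E[\Xi^{(j)}\mid\mathcal O]$, because the columns of $W$ that do not appear in $\omega$ are independent of everything else. ∎

### B.3 Proof of Lemma 8

Let $\Pi$ project on the orthogonal complement of $v_1,\dots,v_l$. With $U$ as in Appendix B.1 and a new standard Gaussian matrix $\tilde H$, set
$$X^\sharp=(X+U\tilde H^\top)\Pi .$$
Choose $s$ fixed linear combinations of the $w_i^t$ whose limits span the columns of $\omega$. Let $e_t$ be the residual of $y_t$ on them. Form the $T\times d$ matrix $\mathcal U$ with rows $\bar e_t^\top X_t^\sharp/\sqrt T$. The space in the lemma is spanned by its top $r$ right singular vectors.

*The law of $\mathcal U$.* Let $B'=\Pi B(B^\top\Pi B)^{-1/2}$. By (1), the columns of $X^\top U$ lie in the span of the $v_i$, so $P_UX\Pi=0$. On the orthogonal complement of $(B,v_1,\dots,v_l)$, the matrix $X^\sharp$ is therefore standard Gaussian given everything revealed.

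In an orthonormal basis of the range of $\Pi$ that starts with $B'$, we thus have $\mathcal U=[S,\ \tilde G/\sqrt T]$, with $\tilde G$ standard Gaussian and independent of $S$. The block $X_tB'$ is a linear combination of $X_tB$, the $w_i^t$ and the $u^t$, with convergent coefficients. The term $U\tilde H^\top B'/\sqrt T$ is $\simeq0$. The normalized residual is almost everywhere continuous under the limit law. Lemma 6 then gives $S^\top S\simeq\Theta$ for a fixed matrix $\Theta$.

Since $Q\mathbf e_j=0$, we have $B'\mathbf e_j\simeq B\mathbf e_j$. The limiting residual is proportional to $P_\omega^\perp\xi$, so
$$\Theta_{jj}=\mathbb E\big\langle\Xi^{(j)},\overline{P_\omega^\perp\xi}\big\rangle^2=1+(m-s-1)\,p_j>1+\alpha^{-1/2}.$$
Hence $\Theta$ has an eigenvector $b$ with $b_j\ne0$ and eigenvalue $\ell>1+\alpha^{-1/2}$. For balanced $\pi$ and the empty program, $\Theta=(1+\frac{m-1}r)I$, so every vector is an eigenvector with such an eigenvalue.

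*The outlier.* Let $N=\tilde G\tilde G^\top/T$. We use the Marchenko–Pastur theorem and the convergence of the top eigenvalue, which are exponentially fast by Gaussian concentration. They give $\|N\|\simeq z_+=(1+\alpha^{-1/2})^2$ and $T^{-1}\operatorname{tr}(z-N)^{-1}\simeq\mathsf g(z)$ for $z>z_+$. The function $\mathsf g$ decreases continuously from $(1+\alpha^{-1/2})^{-1}$ to $0$.

Choose $z>z_+$ with $\mathsf g(z)=1/\ell$. Rotation invariance of $N$ and concentration on the sphere give $S^\top(z-N)^{-1}Sb\simeq b$. The bounded vector
$$v=\big(b,\ \tilde G^\top(z-N)^{-1}Sb/\sqrt T\big)$$
satisfies $\mathcal Uv=z(z-N)^{-1}Sb$, and so $\mathcal U^\top\mathcal Uv\simeq zv$.

At most $r$ eigenvalues of $\mathcal U^\top\mathcal U$ exceed $\|N\|$. Hence $v$ is $\simeq$ its projection on the top $r$ eigenvectors. Finally, $B^\top v\simeq(I-Q)^{1/2}b$, whose $j$-th coordinate is $b_j$. ∎

### B.4 Proof of Lemma 9

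For each of the $T_0=\lfloor\gamma d\rfloor$ new tasks, let $o_t=X_t^\top\bar y_t$. Without noise, $\mathbb E[o_to_t^\top]=I+(m-1)Ba_ta_t^\top B^\top$. Compute
$$R=\frac1{T_0}\sum_to_to_t^\top V-V,\qquad\Sigma=\frac d{T_0^2}\sum_tV^\top o_to_t^\top V .$$
Let $P=P_{(B,V)}$. The law of large numbers in bounded dimension gives $PR\simeq BA_1$, where $A_1=(m-1)\,\mathbb E_\pi[aa^\top]A_0$ has rank $s$. It also gives $\Sigma\preceq n^2I$ for some integer $n$, outside an event of exponentially small probability that we discard.

Condition on the earlier data, on $V$ and on the matrices $X_tP$. The vectors $P^\perp o_t$ are then independent with law $\mathcal N(0,P^\perp)$. Thus $P^\perp R=P^\perp G_1\Sigma^{1/2}/\sqrt d$, with $G_1$ standard Gaussian and independent of the conditioning.

Draw new standard Gaussian matrices $G_2,G_3$, and output
$$\frac1{n\sqrt2}\Big(R+\frac{G_2(n^2I-\Sigma)^{1/2}}{\sqrt d}\Big)+\frac{G_3}{\sqrt{2d}}\ =\ \frac{BA_1}{n\sqrt2}+\frac{G_4+G_3}{\sqrt{2d}}+E .$$
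Here $G_4=\big(G_1\Sigma^{1/2}+G_2(n^2I-\Sigma)^{1/2}\big)/n$ is standard Gaussian and independent of the original data. The error satisfies $E\simeq0$, and $G_3$ is independent of $(G_4,E)$ and of the data. Without $E$, the right side is a true seed.

Adding $E$ amounts to shifting $G_3$ by $\sqrt{2d}\,E$. Apply the Cauchy–Schwarz inequality to the likelihood ratio of this shift. An event of probability $p$ for the true seed then has probability at most
$$\mathbb P(\|E\|_F>\delta)+e^{\delta^2d}\sqrt p$$
for the output. If $p\le e^{-cd}$, take $\delta^2=c/4$. ∎

### B.5 Proof of Lemma 10

Let $Z_t=X_tB$. With probability tending to one, $cd\le\|X\|^2\le Cd$. For $\mathcal A\subset[T]$ and $\Delta\in\mathbb R^{d\times r}$ with $B^\top\Delta=0$, define
$$\mathcal K_{\mathcal A}\Delta=\sum_{t\in\mathcal A}X_t^\top P_{Z_t}^\perp X_t\Delta a_ta_t^\top,\qquad \Phi_{\mathcal A}(\Delta)=\langle\Delta,\mathcal K_{\mathcal A}\Delta\rangle=\sum_{t\in\mathcal A}\|P^\perp_{Z_t}X_t\Delta a_t\|^2 .$$

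**Step 1: curvature.** *There are $\eta,c>0$ such that, with probability tending to one, $\Phi_{\mathcal A}(\Delta)\ge cd\,\|\Delta\|_F^2$ for all such $\Delta$ and all $\mathcal A$ with $|\mathcal A|\ge(1-\eta)T$.*

Fix $\epsilon>0$ with $k\alpha>(1+2\epsilon)r$. For small $\eta$ and large $d$, we claim that
$$\mathbb Ee^{-\Phi_{\mathcal A}(\Delta)/2}=\prod_{t\in\mathcal A}\big(1+\|\Delta a_t\|^2\big)^{-k/2}\le C^d\det(I+\Delta^\top\Delta)^{-(1+2\epsilon)d/2}. \tag{11}$$
If $\pi$ is balanced, use Jensen's inequality $\log(1+\|\Delta a\|^2)\ge a^\top\log(I+\Delta^\top\Delta)\,a$, together with $\sum_{\mathcal A}a_ta_t^\top\succeq(1/r-2\eta)T\,I$.

If $\pi$ is generic, compactness gives $c_0\in(0,1)$ such that, for every $\Delta$, all but $\eta T$ tasks have $\|\Delta a_t\|\ge c_0\|\Delta\|$. For these tasks, $1+\|\Delta a_t\|^2\ge c_0^2\det(I+\Delta^\top\Delta)^{1/r}$. This proves (11) in both cases.

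Identify $\Delta$ with a matrix in $\mathbb R^{d'\times r}$, where $d'=d-r$. With $p=(1+\epsilon)d$, the normalizing constant of the matrix Student law is
$$\int\det(I+\Delta^\top\Delta)^{-p/2}\,d\Delta=\Gamma(1/2)^{rd'}\prod_{j=0}^{r-1}\frac{\Gamma((p-d'-j)/2)}{\Gamma((p-j)/2)}\le C^dd^{-rd'/2}.$$
Let $\mathcal I=\int_{\|\Delta\|_F\ge R}e^{-\Phi_{\mathcal A}(\Delta)/2}\,d\Delta$. Since $\det(I+\Delta^\top\Delta)\ge\|\Delta\|_F^2$, we get $\mathbb E\,\mathcal I\le C^dR^{-\epsilon d}d^{-rd'/2}$.

Suppose that some $\Delta_0$ with $\|\Delta_0\|_F=R+1$ has $\Phi_{\mathcal A}(\Delta_0)\le d$. Then $\Phi_{\mathcal A}\le Cd$ on the unit ball around $\Delta_0$, so $\mathcal I\ge C^{-d}d^{-rd'/2}$. By Markov's inequality, this has probability at most $(CR^{-\epsilon})^d$, with $C$ independent of $R$. A large constant $R$ allows a union bound over the at most $2^T$ sets $\mathcal A$.

**Step 2: contraction.** Let $\Delta=P_B^\perp\hat B$ and $\delta=\|\Delta\|_F$. Rotate the basis $B$ so that $\|B-\hat B\|_F\le\sqrt2\,\delta$. As $h_t$ is scale invariant, we may assume $\|M^{*(t)}\|=1$. Set
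$$\varrho_t=\|X_t(B-\hat B)\|_F+\min(1,\|\varepsilon_t\|),$$
so that $\sum_t\varrho_t^2\le CT(\delta+\varsigma)^2$.

Let $\mathcal A$ be the set of tasks that pass both tests defining $h_t$ and have $\varrho_t\le\kappa^2$. It contains every task with $\lambda_r(Z_t)\ge2\kappa$ and $\varrho_t\le\kappa^3/2$. So $|\mathcal A|\ge(1-\eta)T$, provided $\kappa$ is small and $\delta+\varsigma$ is small given $\kappa$.

If $t\notin\mathcal A$, then either $h_t=0$ or $\|h_t\|_F\le\kappa^3\le\kappa\varrho_t$. If $t\in\mathcal A$, then $\|\hat a_t-a_t\|\le\kappa$ and $\|P_{X_t\hat B}-P_{Z_t}\|\le\kappa$. Since $e_t=P^\perp_{X_t\hat B}\big(X_t(B-\hat B)a_t+\varepsilon_t\big)$, this gives
$$h_t=-P_{Z_t}^\perp X_t\Delta a_ta_t^\top+O(\kappa\varrho_t+\|\varepsilon_t\|).$$

The projection of (2) by $P_B^\perp$ is therefore
$$\big(I-\|X\|^{-2}\mathcal K_{\mathcal A}\big)\Delta+O(\kappa\delta+\varsigma).$$
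Orthonormalization does not increase its norm. Indeed $\hat B^\top X_t^\top h_t=0$, so all singular values of (2) are at least $1$.

By Step 1 and $\mathcal K_{\mathcal A}\preceq\|X\|^2$, the new error is at most $(1-c+C\kappa)\delta+C\varsigma$, with constants independent of $\kappa$. Choose $\kappa$ small, and then $\delta_0$ small enough that the iterates remain in the region where this bound applies. Iterating proves the lemma. ∎

## Appendix C: Proof of Theorem 3

Adding a few tasks only helps the estimator, so assume that $r$ divides $T$. Let $d'=kT/r$, so that $d'/d\to k\alpha/r<1$. Split $\mathsf B$ into its first $d'$ rows $\mathsf B_1$ and its remaining rows $\mathsf B_2$. Let $Y\in\mathbb R^{mT}$ collect the labels. We first show that
$$I(\mathsf B_2;X,Y)\le Cd. \tag{12}$$

Given $(X,\mathsf B_2)$, the vector $Y$ is a quadratic function of $(\mathsf B_1,b_1,\dots,b_T)$, which has dimension $rd'+rT=mT$. Let $J$ be the Jacobian determinant of this map. By Bézout's theorem, each point has at most $2^{mT}$ preimages with $J\ne0$. For differential entropies, the change of variables formula gives
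$$h(Y\mid X,\mathsf B_2)\ge h(\mathsf B_1,b_1,\dots,b_T)+\mathbb E\log|J|-mT\log2 .$$
Also $h(Y\mid X)\le Cd$, because the labels have bounded variance. It therefore suffices to prove $\mathbb E\log|J|\ge-Cd$, which also shows that $J\ne0$ almost surely.

Let $Z_t=X_t\mathsf B/\sqrt d$, and let $(n_{ti})_{i\le k}$ be an orthonormal basis of the orthogonal complement of its columns. Let $g_{ti}$ consist of the first $d'$ coordinates of $X_t^\top n_{ti}$. The Jacobian matrix is block triangular in these bases, so
$$|J|=\prod_t\det(Z_t^\top Z_t)^{1/2}\cdot|J'|,\qquad J'=\det\big(g_{ti}\otimes b_t/\sqrt d\big)_{t,i}.$$
The first factor has expected logarithm $O(d)$.

Given $\mathsf B$ and the $Z_t$, the $g_{ti}$ are independent Gaussian vectors, independent of the $b_t$. Their covariance is $I-\mathsf B_1(\mathsf B^\top\mathsf B)^{-1}\mathsf B_1^\top$. Its determinant is $\det(\mathsf B_2^\top\mathsf B_2)/\det(\mathsf B^\top\mathsf B)$, whose expected logarithm is $O(1)$.

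The determinant $J'$ is a polynomial of degree at most $k$ in each $b_t$. For a nonzero polynomial $P$ of degree at most $k$ and a Gaussian vector $b$, Carbery and Wright (2001) show that
$$\mathbb P\big(|P(b)|\le u\,\|P(b)\|_{L^2}\big)\le Ck\,u^{1/k}.$$
All norms on these polynomials are equivalent, so $\mathbb E\log|P(b)|\ge\log|P(\mathbf e_j)|-C$.

Apply this bound to $b_1,\dots,b_T$ in turn, assigning $T/r$ tasks to each $\mathbf e_j$. The total loss is $CT$. After the substitution, $|J'|$ is a product of $r$ determinants of $d'\times d'$ Gaussian matrices scaled by $1/\sqrt d$. Each has expected logarithm
$$\tfrac12\sum_{i\le d'}\mathbb E\log(\chi_i^2/d)+O(1)\ge-Cd .$$
This proves (12).

Now let $\hat B$ be any estimator, and let $R$ be $\hat B^\top\mathsf B$ with entries rounded to integers. The entropy of $R$ is $O(\log d)$, so $I(\mathsf B_2;\hat BR)\le Cd$. The matrix $\mathsf B_2$ has $n\ge cd$ independent standard Gaussian entries. The Gaussian rate–distortion bound gives
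$$cd\le ne^{-2Cd/n}\le\mathbb E\|\mathsf B-\hat BR\|_F^2\le rd\;\mathbb E\sin^2\theta(B,\hat B)+o(d).$$
Dividing by $rd$ proves the theorem. ∎
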